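\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\F}{\mathbb F}
\newcommand{\sW}{\mathsf W}
\newcommand{\MI}{\mathrm I}
\newcommand{\src}{\mathrm{src}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}

\begin{document}

\title{Insufficiency of Stabilizer Codes for $(r,\delta)$-Quantum Local Recovery with Prescribed Recovery Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $(r,\delta)$-quantum locally recoverable codes (qLRCs) whose recovery sets are prescribed and may overlap. Each set must correct any $\delta-1$ erasures among its own members. For all $\delta\ge2$ and $r\ge c(\delta-1)$, where $c$ is an absolute constant, we construct recovery sets that admit codes of rate $1-O(\delta/r)$ and linear distance, although every stabilizer code with these recovery sets, over any alphabet, is one-dimensional. For $\delta=2$ our codes are qubit codes; for $\delta>2$ the alphabet depends on $r$ and $\delta$. In the same parameter range, no algorithm can distinguish recovery sets that admit rate $1-O(\delta/r)$ over some alphabet from recovery sets that admit only one-dimensional codes. Both results follow from a rigidity property of overlapping local Knill--Laflamme conditions.
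\end{abstract}

\section{Introduction}

Quantum locally recoverable codes (qLRCs) store quantum information so that small failures can be repaired without touching most of the system. In an $(r,\delta)$-qLRC, the qudits are covered by recovery sets of size at most $N=r+\delta-1$, and any $\delta-1$ erasures in a recovery set can be corrected by an operation on that set.

Golowich and Guruswami~\cite{GG} defined qLRCs for single erasures and proved the first Singleton-like bounds. Luo \emph{et al.}~\cite{Luo} gave further bounds for CSS codes, and Galindo \emph{et al.}~\cite{Galindo} introduced $(r,\delta)$-locality and characterized it for stabilizer codes. Later work weakened the structural hypotheses. Guruswami \emph{et al.}~\cite{GKT} treated impure codes with disjoint recovery sets. Stylianou and Boche~\cite{SB} gave local Knill--Laflamme (KL) conditions and weight-enumerator bounds for pure disjoint qLRCs that need not be stabilizer codes. They proposed extending this approach to impure codes and overlapping recovery sets, and Ma and Shi~\cite{MS} then proved Singleton-like bounds in that generality. These results leave open how much is lost by assuming a stabilizer structure, and how accurately the dimension can be bounded from a given pattern of overlaps.

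Without locality, nonadditive codes are known to exceed the dimension of the best stabilizer codes by small constant factors~\cite{RHSS,SSW,YCO}. Storage with a prescribed repair topology was studied classically by Mazumdar~\cite{Maz}. Sun and Jafar~\cite{SJ} studied quantum storage with prescribed global decoding sets, using CSS constructions.

A key tool for separating linear from general schemes is the Ingleton inequality. Dougherty \emph{et al.}~\cite{DFZ} proved that linear network codes are insufficient, and Chan and Grant~\cite{CG} obtained such separations by encoding Ingleton violations in networks. Stabilizer states satisfy the Ingleton inequality~\cite{LMRW,GW}, a fact used in~\cite{HHRR} to study their patterns of independent subsystems. Li~\cite{Li} and K\"uhne and Yashfe~\cite{KY} encoded word problems for groups in constraints on classical random variables, and so proved undecidability results for network coding and entropic matroids, respectively.

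Building on these ideas, we show that overlapping recovery sets can force an arbitrary quantum code to contain classical random variables with prescribed dependences. We derive two consequences, for all $\delta\ge2$ and $r\ge c(\delta-1)$, where $c$ is an absolute constant. First, some families of recovery sets admit codes of linear distance and rate at least
\begin{align}
\varrho_c:=1-\frac{4(\delta-1)}{N}-c\,\frac{(\delta-1)^2}{N^2},\label{eq:rate}
\end{align}
but admit no stabilizer code of dimension greater than one over any alphabet (Theorem~\ref{thm:sep}). The codes are over qubits if $\delta=2$, and over a sufficiently large alphabet otherwise. Second, if the alphabet is unrestricted, it is undecidable whether given recovery sets admit rate $\varrho_c$ or only rate zero (Theorem~\ref{thm:undec}).

Both theorems concern \emph{prescribed} recovery sets, each of which protects all of its members, as in~\cite{Galindo,SB,MS}. Good stabilizer codes with the same $(r,\delta)$ exist on other recovery sets. The constant $c$ is large and has not been optimized.

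\section{Preliminaries}

Let $\cQ\subseteq(\mathbb C^q)^{\otimes n}$ be a code with projector $P$ and dimension $K$. Its rate is $(\log_qK)/n$, and it is \emph{trivial} if $K=1$. Let $\ket\Psi$ be a purification of $P/K$ with reference system $\mathsf{ref}$. Entropies $S(\cdot)$, $S(\cdot|\cdot)$ and mutual informations $\MI(\cdot:\cdot|\cdot)$ of sets of qudits refer to $\ket\Psi$. Shannon entropy is denoted by $H$, logarithms are binary, and juxtaposition of sets means union. We write $h:=\delta-1$.

For $I\subseteq R\subseteq[n]$, we say that $I$ is \emph{correctable within $R$} if a channel supported on $R$ restores every code state after the erasure of $I$.

\begin{definition}[Layouts and their codes]
A \emph{layout} is a family $\cR$ of subsets of $[n]$ with union $[n]$. It is an \emph{$(r,\delta)$-layout} if all its sets have size at most $N$. A code is an \emph{$(\cR,\delta)$-code} if, for every $R\in\cR$, each $I\subseteq R$ with $|I|\le h$ is correctable within $R$.
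\end{definition}

Thus an $(r,\delta)$-qLRC is an $(\cR,\delta)$-code for some $(r,\delta)$-layout $\cR$; compare~\cite[Thm.~10]{MS}. Every nonzero subspace of an $(\cR,\delta)$-code is again an $(\cR,\delta)$-code.

\subsection{Stabilizer codes and the Ingleton inequality}

Let $\mathsf A$ be any abelian group of order $q$. The Weyl operators on $\mathbb C[\mathsf A]^{\otimes n}$ are products of shifts and multiplications by characters, and are labeled by $\mathcal T=(\mathsf A\times\widehat{\mathsf A})^n$. A \emph{stabilizer code} is a joint eigenspace of commuting Weyl operators. This includes all additive codes over finite fields and over $\mathbb Z_q$. We recall the proof of the following fact from~\cite{LMRW,GW}, since we need it for every $\mathsf A$.

\begin{lemma}[Ingleton inequality]\label{lem:ing}
For a stabilizer code and disjoint $A,B,C,D\subseteq[n]$,
\begin{align}
&S(C)+S(D)+S(AB)+S(ACD)+S(BCD)\nonumber\\
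&\ \le S(CD)+S(AC)+S(AD)+S(BC)+S(BD).\label{eq:ing}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal S\le\mathcal T$ be the group of stabilizer labels and $\mathcal T_W$ the group of labels supported on $W$. The reduced state on $W$ is a normalized projector of rank $q^{|W|}/|\mathcal S\cap\mathcal T_W|$. Hence $S(W)=\log|V_W|-|W|\log q$, where $V_W$ is the image of $\mathcal T_W$ in $\mathcal T/\mathcal S$. Note that $V_{WW'}=V_W+V_{W'}$. With $Z=V_C\cap V_D$, we have $\MI(C:D)=\log|Z|$ and
\begin{align*}
2^{\MI(C:D|A)}=\frac{|(V_A+V_C)\cap(V_A+V_D)|}{|V_A|}\ge\frac{|Z|}{|Z\cap V_A|}.
\end{align*}
The same holds for $B$, and $|Z\cap V_A||Z\cap V_B|\le|Z||V_A\cap V_B|$. Thus $\MI(C:D)\le\MI(C:D|A)+\MI(C:D|B)+\MI(A:B)$, which is~\eqref{eq:ing}.
\end{proof}

\subsection{Classical constraint systems}

\begin{definition}[Constraint system]
A \emph{constraint system} $\Sigma$ has a finite set $E$ of variables and a subset $E_0$ of \emph{sources}. The sources are divided into \emph{keys} and a nonempty set $M$ of \emph{messages}. Each $e\in E$ has a nonempty set $\src(e)\subseteq E_0$, with $\src(s)=\{s\}$ for $s\in E_0$. There are two lists of constraints:
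\begin{enumerate}
\item \emph{decoding constraints} $U\to e$, with $U\subseteq E\setminus\{e\}$, which include $\src(e)\to e$ for every $e\notin E_0$;
\item \emph{masking constraints} $(e,s)$, with $s\in\src(e)$ a key, which include $(s,s)$ for every key $s$.
\end{enumerate}
\end{definition}

\begin{definition}[Solutions]
A \emph{solution} of $\Sigma$ is a family $(X_e)_{e\in E}$ of finitely valued random variables such that $X_e$ is a function of $X_U$ for each constraint $U\to e$, and $X_e$ is independent of $X_{E_0\setminus\{s\}}$ for each constraint $(e,s)$. A solution is
\begin{enumerate}
\item \emph{trivial} if all $X_e$ are constant;
\item \emph{Ingleton} if $U\mapsto H(X_U)$ satisfies~\eqref{eq:ing} for all disjoint $A,B,C,D\subseteq E$;
\item \emph{regular over $\F_2^m$}, $m\ge1$, if all $X_e$ take values in $\F_2^m$, the sources are independent and uniform on $\F_2^m$, and $X_e$ is uniform on $\F_2^m$ for each constraint $(e,s)$.
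\end{enumerate}
\end{definition}

In every solution the keys are mutually independent. A regular solution need not be linear. For a source $s$, define the disjoint sets
\begin{align*}
D_s:=\{e:s\in\src(e)\},\qquad U_s:=\bigcup_{e\in D_s}\src(e)\setminus\{s\}.
\end{align*}
The \emph{width} $w$ of $\Sigma$ is the maximum of $|E|/|M|$, of $|D_s|+|U_s|$ over all sources, and of $|U|+1$ over all constraints $U\to e$.

Entropies can be compared by a one-time pad. Given a variable $e$ and a key $s\notin\src(e)$, \emph{imposing $e\preceq s$} means adding a variable $f$ with $\src(f)=\src(e)\cup\{s\}$ and the constraints $\{e,s\}\to f$, $\{f,s\}\to e$ and $(f,s)$. In any solution, each of $X_s$ and $X_f$ is independent of $X_e$, so
\begin{align}
H(X_e)&=H(X_e|X_s)\le H(X_f)\nonumber\\
&=H(X_f|X_e)\le H(X_s).\label{eq:compare}
\end{align}
Conversely, every regular solution extends by $X_f=X_e+X_s$.

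\section{KL Conditions for Overlapping Recovery Sets}

We use the local KL condition of~\cite[Thm.~1]{SB} in its decoupling form. As noted in~\cite{MS}, it does not require disjoint recovery sets.

\begin{lemma}[Local KL condition]\label{lem:KL}
A set $I\subseteq R$ is correctable within $R$ if and only if $\MI(I:R^c\,\mathsf{ref})=0$. Equivalently, there is a state $\tau$ on $I$ such that
\begin{align}
P(O\otimes F)P=\Tr(\tau O)\,PFP\label{eq:KL}
\end{align}
for all operators $O$ on $I$ and $F$ on $R^c=[n]\setminus R$.
\end{lemma}

\begin{proof}
By linearity, a channel restores all code states if and only if it restores $\ket\Psi$. Regard $\ket\Psi$ as a purification of its marginal on $R$, with reference $R^c\,\mathsf{ref}$. By the criterion of~\cite{SN}, an erasure can be reversed on such a purification exactly when the erased system is in a product state with the reference. Taking matrix elements on $\mathsf{ref}$ turns this product condition into~\eqref{eq:KL}.
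\end{proof}

\begin{corollary}\label{cor:KL}
Let $I\subseteq R$.
\begin{enumerate}
\item If $I$ is correctable within $R$ and $W\subseteq[n]\setminus I$, then
\begin{align}
S(I|W)&=S(I)&&\text{if }W\cap R=\emptyset,\label{eq:far}\\
S(I|W)&=-S(I)&&\text{if }W\supseteq R\setminus I.\label{eq:near}
\end{align}
\item Let $R'\subseteq R$. If $I\cap R'$ is correctable within $R'$ and $I\setminus R'$ is correctable within $R$, then $I$ is correctable within $R$.
\item Suppose that for each nonidentity Weyl operator $O$ on $I$ there is an orthogonal projector $\Pi$ on $R$ with $\Pi P=P$ and $\Pi OP=0$. Then $I$ is correctable within $R$.
\end{enumerate}
\end{corollary}

\begin{proof}
1) Equation~\eqref{eq:far} is immediate. For~\eqref{eq:near}, let $W'$ be the complement of $IW$, including $\mathsf{ref}$. It is disjoint from $R$, and purity gives $S(I|W)=-S(I|W')=-S(I)$.

2) For $O=O_1\otimes O_2$ on $(I\cap R')\cup(I\setminus R')$, apply~\eqref{eq:KL} to $O_1$ and then to $O_2$. Extend by linearity.

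3) We have $PFOP=P\Pi FOP=PF\Pi OP=0$, so~\eqref{eq:KL} holds with $\tau$ maximally mixed.
\end{proof}

A \emph{site} is a group of $h$ qudits, and a \emph{pair} is a union of two disjoint sites. We now show that six overlapping recovery sets force any code to carry copies of a classical variable.

\begin{theorem}[Rigidity of four pairs]\label{thm:rigid}
Let $J_j=a_j\cup b_j$, $1\le j\le4$, be disjoint pairs. Suppose that, for all $j\ne k$, each site of $J_jJ_k$ is correctable within $J_jJ_k$. Then $S(a_j)=S(b_j)$ for all $j$. Moreover, there are a distribution $p$ and orthonormal families $\{\ket{\phi_{j,x}}\}_x$ on $J_j$, $j\le3$, such that
\begin{align}
\rho_{J_1J_2J_3}=\sum_xp_x\bigotimes_{j=1}^3\ket{\phi_{j,x}}\langle\phi_{j,x}|,\label{eq:classical}
\end{align}
and $S(J_j)=H(p)$ for all $j\le4$.
\end{theorem}

\begin{proof}
Let $j,k,l$ be distinct, and let $W$ contain $J_k$ and be disjoint from $J_jJ_l$. Apply~\eqref{eq:far} to $b_j\subseteq J_jJ_l$ and~\eqref{eq:near} to $a_j\subseteq J_jJ_k$. This gives
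\begin{align*}
S(J_j|W)=S(b_j|W)+S(a_j|b_jW)=S(b_j)-S(a_j).
\end{align*}
Exchanging $a_j$ and $b_j$ reverses the sign of the right-hand side, so both sides vanish. Taking for $W$ one or two pairs shows that all unions of one, two or three pairs have the same entropy $\sigma$. Hence $\MI(J_1:J_3|J_2)=0$ and $\MI(J_1:J_3)=\sigma$.

By the structure theorem for states with vanishing conditional mutual information~\cite{HJPW}, the space of $J_2$ has an orthogonal decomposition $\bigoplus_x\mathcal L_x\otimes\mathcal M_x$ in which
\begin{align*}
\rho_{J_1J_2J_3}=\bigoplus_xp_x\,\rho^x_{J_1\mathcal L_x}\otimes\rho^x_{\mathcal M_xJ_3}.
\end{align*}
Discard the terms with $p_x=0$, and let $\rho_j^x$ be the marginal of the $x$th state on $J_j$. Then $\rho_{J_1J_3}=\sum_xp_x\rho_1^x\otimes\rho_3^x$. Data processing from a classical register holding $x$ to $J_3$ gives
\begin{align*}
\sigma=\MI(J_1:J_3)&\le S(J_1)-\sum_xp_xS(\rho_1^x)\le H(p)\\
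&=S(J_2)-\sum_xp_xS(\rho_2^x)\le\sigma.
\end{align*}
Thus $H(p)=\sigma$ and all $\rho_1^x,\rho_2^x$ are pure. By symmetry, so are all $\rho_3^x$. A mixture of pure states with weights $p$ has entropy $H(p)$ only if the states are orthogonal. This proves~\eqref{eq:classical}.
\end{proof}

\section{Layouts from Constraint Systems}

Fix a system $\Sigma$ of width $w$ and an even integer $L\ge6$. For each variable $e$, take four pairs $J_j^e=a_j^e\cup b_j^e$, with union $J^e$. For each message $y$, take an $L\times L$ grid of further sites, and put $\Lambda_y:=\bigcup_{e\in D_y\cup U_y}J^e$.

\begin{definition}[The layout $\cR(\Sigma,L)$]\label{def:layout}
The recovery sets are:
\begin{enumerate}
\item[(R1)] $J_j^e\cup J_k^e$, for every $e\in E$ and $j\ne k$;
\item[(R2)] $J_1^e\cup\bigcup_{u\in U}(J_1^u\cup J_2^u)$, for every constraint $U\to e$;
\item[(R3)] $\big((\bigcup_{d\in D_s}J^d)\setminus b_1^e\big)\cup\bigcup_{u\in U_s}(J_3^u\cup J_4^u)$, for every constraint $(e,s)$;
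\item[(R4)] the union of $\Lambda_y$ with any one row or any one column of the grid of $y$, for every $y\in M$.
\end{enumerate}
\end{definition}

The length is $n=h(8|E|+L^2|M|)$, and every recovery set has at most $h(L+8w)$ qudits. The layout does not depend on $q$.

\subsection{From codes to solutions}

\begin{theorem}[Extraction of a solution]\label{thm:extract}
If there is a nontrivial $(\cR(\Sigma,L),\delta)$-code over any alphabet, then $\Sigma$ has a nontrivial solution. If the code is a stabilizer code, then $\Sigma$ has a nontrivial Ingleton solution.
\end{theorem}

\begin{proof}
Each site is correctable within every recovery set that contains it. By (R1) and Theorem~\ref{thm:rigid}, applied to every variable,
\begin{align*}
\ket\Psi=\sum_{x=(x_e)}\sqrt{p(x)}\,\Big(\bigotimes_{e\in E}\bigotimes_{j=1}^3\ket{\phi^e_{j,x_e}}\Big)\otimes\ket{\zeta_x}
\end{align*}
for some distribution $p$ and unit vectors $\ket{\zeta_x}$. Let $(X_e)$ have distribution $p$. Tracing out the third pairs removes all cross terms. Hence, if $W$ is a union of first and second pairs, and $U$ is the set of variables to which they belong, then
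\begin{align}
S(W)=H(X_U).\label{eq:SH}
\end{align}
In the next two steps, write $a=a_1^e$ and $b=b_1^e$.

\emph{Decoding constraints.} For $U\to e$, let $W=\bigcup_{u\in U}J_1^uJ_2^u$. Then $S(b|W)=S(b)$ by (R1) and~\eqref{eq:far}, while $S(a|bW)=-S(a)$ by (R2) and~\eqref{eq:near}. Therefore
\begin{align*}
H(X_e|X_U)=S(ab|W)=S(b)-S(a)=0.
\end{align*}

\emph{Masking constraints.} For $(e,s)$, let $W=\bigcup_{u\in E_0\setminus\{s\}}J_1^u$. Again $S(b|W)=S(b)$. The set $bW$ is disjoint from the set (R3), so $S(a|bW)=S(a)$. Therefore
\begin{align*}
H(X_e|X_{E_0\setminus\{s\}})=S(a)+S(b)\ge S(ab)=H(X_e),
\end{align*}
which is the required independence.

Thus $(X_e)$ is a solution. For a stabilizer code it is Ingleton, by~\eqref{eq:SH} and Lemma~\ref{lem:ing}.

\emph{Nontriviality.} Suppose that all $X_e$ are constant. Then every pair $J_j^e$ is in a pure state, and so is every $\Lambda_y$. Let $g$ be a site of the grid of $y$, and let $W$ be the rest of its row. Apply~\eqref{eq:near} to the row set and~\eqref{eq:far} to the column set through $g$. We obtain
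\begin{align*}
-S(g)=S(g|W\Lambda_y)=S(g|W)=S(g),
\end{align*}
so $S(g)=0$. This is the obstruction to two disjoint repair groups found in~\cite{GG}. Subadditivity now gives $\log K=S([n])=0$.
\end{proof}

\subsection{From solutions to codes}

The construction stores classical symbols as labels of Bell states, in the manner of codeword stabilized codes~\cite{CWS}. The logical qudits of the resulting code then make the row and column checks of the grids commute, as auxiliary qudits do in entanglement-assisted codes~\cite{BDH}.

\begin{theorem}[Construction of a code]\label{thm:construct}
Suppose that $\Sigma$ has a regular solution over $\F_2^m$. For every sufficiently large power $q$ of $2^m$, there is an $(\cR(\Sigma,L),\delta)$-code with
\begin{align*}
K=q^{h|M|(L^2-4L)}.
\end{align*}
If $\delta=2$, one may take $q=2^m$.
\end{theorem}

\begin{proof}
\emph{1) Coordinates on the sites.} Choose a matrix $\mathsf M_i\in\mathrm{GL}_h(\F_q)$ for each site $i$ so that any $h$ of the columns of all the $\mathsf M_i$ are independent, and likewise for the $\mathsf M_i^{-\mathsf T}$. For $h=1$, take $\mathsf M_i=1$. In general, after clearing denominators, each requirement says that a polynomial over $\F_2$ in the matrix entries does not vanish. Each of these finitely many polynomials is nonzero, because any single requirement is met by suitable permutation matrices. So all can be met when $q$ is large.

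Relabel the basis vector $v\in\F_q^h$ of site $i$ as $\mathsf M_iv$. In the new labels, for $t=(u,u')\in T:=\F_q^h\times\F_q^h$, define
\begin{align*}
\sW(t)\ket v=(-1)^{\mathrm{tr}(u'\cdot v)}\ket{v+u},
\end{align*}
where $\mathrm{tr}$ is the trace to $\F_2$. Then
\begin{align*}
\sW(t)\sW(t')=\chi(t,t')\sW(t')\sW(t)=\pm\sW(t+t')
\end{align*}
for a symmetric nondegenerate bicharacter $\chi$ with values $\pm1$. The Weyl operator with original label $(u,u')$ on site $i$ is $\sW(\mathsf M_iu,\mathsf M_i^{-\mathsf T}u')$. Hence every nonidentity Weyl operator on at most $h$ qudits of the layout has the form
\begin{align}
O=\bigotimes_i\sW(t_i),\qquad\sum_it_i\ne0.\label{eq:spread}
\end{align}
On a pair, let $\ket{\Phi_x}=q^{-h/2}\sum_v\sW(x)\ket v\otimes\ket v$ for $x\in T$. These vectors form an orthonormal basis, and
\begin{align}
(\sW(t)\otimes\sW(t'))\ket{\Phi_x}=\pm\ket{\Phi_{x+t+t'}}.\label{eq:bell}
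\end{align}

\emph{2) The code on the pairs.} By taking independent copies of the solution, we may assume that it is regular with alphabet $T$. Let $x_e(z)$ be the value of $X_e$ when the sources equal $z\in T^{E_0}$. Define
\begin{align*}
\kket z:=\bigotimes_{e\in E}\ket{\Phi_{x_e(z)}}^{\otimes4},\qquad
\ket{\psi_\mu}\propto\sum_{z:\,z_M=\mu}\kket z.
\end{align*}
Let $\cQ_0$ be the span of the orthonormal vectors $\ket{\psi_\mu}$, $\mu\in T^M$. We verify the sets (R1)--(R3) for $\cQ_0$.

For (R1), the two pairs have equal Bell labels. By~\eqref{eq:spread} and~\eqref{eq:bell}, a nonidentity Weyl operator on at most $h$ of their qudits makes the labels unequal. So Corollary~\ref{cor:KL}(3) applies.

By Corollary~\ref{cor:KL}(2), in every other recovery set $R$ we may now disregard erasures that lie in sets of type (R1) contained in $R$. For (R2), this leaves erasures in $J_1^e$. The label of this pair is a fixed function of the labels of the $J_1^u$, $u\in U$. An operator~\eqref{eq:spread} on $J_1^e$ violates this relation, and Corollary~\ref{cor:KL}(3) applies again.

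For a set $R$ of type (R3), it remains to correct the site $a=a_1^e$. Write $z=(z_s,z')$. Since $s$ is a key, $\cQ_0$ lies in the span of the vectors $\ket{\theta_{z'}}=\sum_{z_s}\kket{z_s,z'}$. Factor
\begin{align*}
\kket z=\ket{\Phi_{x_e(z)}}_{J_1^e}\otimes\ket{\xi_z}_{R\setminus a}\otimes\ket{\eta_{z'}}.
\end{align*}
The last factor does not depend on $z_s$, because it involves no variable of $D_s$. Both $x_e(z)$ and $\ket{\xi_z}$ depend only on $(z_s,z_{U_s})$. Different values of this tuple give orthogonal vectors $\ket{\xi_z}$, since $R\setminus a$ contains a whole pair of $s$ and of each $u\in U_s$.

Let $O$ act on $a$ and $F$ act outside $R$. Then $\langle\theta_{z'}|O\otimes F\ket{\theta_{z''}}$ vanishes unless $z'$ and $z''$ agree on $U_s$. If they agree, it equals
\begin{align*}
\sum_{x\in T}\langle\Phi_x,\eta_{z'}|\,O\otimes F\,\ket{\Phi_x,\eta_{z''}},
\end{align*}
because regularity and the constraint $(e,s)$ make $z_s\mapsto x_e(z_s,z')$ a bijection of $T$. Now $\sum_x\ket{\Phi_x}\langle\Phi_x|$ is the identity on $J_1^e$. So the sum is $q^{-h}\Tr(O)$ times its value at $O=\mathbb I$, which proves~\eqref{eq:KL}.

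\emph{3) The grids.} Fix $y\in M$. The factor of $\kket z$ on $\Lambda_y$ depends only on $(z_y,z_{U_y})$, and different values give orthogonal vectors. The remaining factor does not depend on $z_y$. Hence, for each $t\in T$, there are unitaries $\bar X_y(t)$ and $\bar Z_y(t)$ on $\Lambda_y$ with the following action on every $\kket z$: the first replaces $z_y$ by $z_y+t$, and the second multiplies by $\chi(z_y,t)$. They preserve $\cQ_0\cong\mathbb C[T]^{\otimes M}$ and act on its factor $y$ as a shift and a phase.

On the tensor product of $\cQ_0$ with the full space of all grids, consider
\begin{align*}
\bar Z_y(t)\otimes\sW(t)^{\otimes\mathrm{row}},\qquad
\bar X_y(t)\otimes\sW(t)^{\otimes\mathrm{column}},
\end{align*}
for every $y$ and every row and column of its grid. Since $L$ is even, each of these $2L|M|$ families is a representation of $T$. The families commute with each other. Indeed, a row and a column of the same grid contribute one sign $\chi(t,t')$ at their common site and the same sign on $\cQ_0$, and in all other cases no sign arises.

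There are at most $|T|^{2L|M|}=q^{4hL|M|}$ joint eigenspaces. One of them therefore contains a subspace $\cQ$ of dimension $q^{h|M|(L^2-4L)}$. This code inherits (R1)--(R3) from $\cQ_0$.

For (R4), the set $\Lambda_y$ is a union of sets of type (R1), so only erasures in the row or column remain. Given $O$ as in~\eqref{eq:spread}, choose $t$ with $\chi(t,\sum_it_i)=-1$. The corresponding row or column unitary is supported on the recovery set, acts as a scalar on $\cQ$, and anticommutes with $O$. Apply Corollary~\ref{cor:KL}(3) to its eigenprojector.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $c\ge120w$ and $r\ge ch$, and let $L$ be the largest even integer with $h(L+8w)\le N$. Then $\cR(\Sigma,L)$ is an $(r,\delta)$-layout. If $\Sigma$ has a regular solution, the code of Theorem~\ref{thm:construct} has rate at least $\varrho_{c-1}$, as defined in~\eqref{eq:rate}.
\end{corollary}

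\begin{proof}
Put $x=h/N$. Then $(8w+2)x\le1/2$ and $L>1/x-8w-2\ge6$. Hence $1/L\le x+2(8w+2)x^2\le2x$. The rate is at least
\begin{align*}
\frac{L^2-4L}{L^2+8w}\ge1-\frac4L-\frac{8w}{L^2}\ge1-4x-(96w+16)x^2,
\end{align*}
and $96w+16\le c-1$.
\end{proof}

\section{Separation from Stabilizer qLRCs}

We next give a system with a regular binary solution but no nontrivial Ingleton solution. It is based on the violation of~\eqref{eq:ing} by two random bits together with their AND and OR~\cite{MaSt}, and on the use of type classes as in~\cite{CY}.

\begin{lemma}[A system that forces an Ingleton violation]\label{lem:system}
There is a constraint system $\Sigma_1$ that has a regular solution over $\F_2$, and all of whose Ingleton solutions are trivial.
\end{lemma}

\begin{proof}
The sources are a message $y$, a key $s$, and a set $\Omega$ of $7960$ further keys. Add the following disjoint sets of variables, all with source set $\Omega$:
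\begin{itemize}
\item sets $A,B,C,D$, each of size $4000$;
\item a set $G_U$ of size $6000$ for each of the five unions $U\in\{CD,AC,AD,BC,BD\}$;
\item sets $F_C,F_D$, each of size $4800$.
\end{itemize}
Impose $G_U\to e$ for all $e\in U$. Impose $V\to\omega$ for all $\omega\in\Omega$ and all
\begin{align*}
V\in\{AB,\ ACD,\ BCD,\ CF_C,\ DF_D\}.
\end{align*}
Finally, impose $s\preceq\omega$ for all $\omega\in\Omega$, and $e\preceq s$ for $e=y$ and for all $e$ in the sets $G_U,F_C,F_D$.

\emph{Ingleton solutions.} Let $\lambda=H(X_s)$. By~\eqref{eq:compare} and the independence of the keys, $H(X_\Omega)\ge7960\lambda$. Each of the five terms on the right of~\eqref{eq:ing} is at most $6000\lambda$. On the left, the first two terms are each at least $H(X_\Omega)-4800\lambda$, and the other three equal $H(X_\Omega)$. Hence
\begin{align*}
5H(X_\Omega)-9600\lambda\le30000\lambda,
\end{align*}
that is, $H(X_\Omega)\le7920\lambda$. It follows that $\lambda=H(X_\Omega)=0$, and $H(X_y)=0$ by~\eqref{eq:compare}. All sources, and therefore all variables, are constant.

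\emph{A regular solution.} Let $\mathcal Z$ be the set of pairs $(\alpha,\beta)$ of subsets of $[4000]$ whose four Venn regions all have size $1000$. The number $|\mathcal Z|$ is the largest of at most $4001^3$ multinomial coefficients with sum $4^{4000}$. Thus $|\mathcal Z|>2^{7964}$. Let the sources be independent uniform bits, and map $X_\Omega$ to $(\alpha,\beta)\in\mathcal Z$ by a fixed injection. Let $X_A,X_B,X_C,X_D$ be the indicator vectors of $\alpha$, $\beta$, $\alpha\cap\beta$, $\alpha\cup\beta$.

Each of $X_{AB},X_{ACD},X_{BCD}$ determines $(\alpha,\beta)$, and hence $X_\Omega$. Each of the five $X_U$ is equivalent to an ordered partition of $[4000]$ into parts of sizes $1000,1000,2000$. There are at most $4^{1000}4^{1000}2^{2000}=2^{6000}$ such partitions, so we can let $X_{G_U}$ be a binary index of $X_U$. Given $X_C$, at most $3^{3000}<2^{4800}$ pairs $(\alpha,\beta)$ remain, and we let $X_{F_C}$ index them. Define $X_{F_D}$ in the same way. The variables introduced by the comparisons are filled in by addition.
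\end{proof}

\begin{theorem}[Insufficiency of stabilizer codes]\label{thm:sep}
Let $c$ be a sufficiently large absolute constant, $\delta\ge2$ and $r\ge c(\delta-1)$. There are $\varepsilon>0$, a power of two $q$, with $q=2$ if $\delta=2$, and $(r,\delta)$-layouts $\cR$ of unbounded length $n$ such that:
\begin{enumerate}
\item some $(\cR,\delta)$-code of local dimension $q$ has rate at least $\varrho_c$ and minimum distance at least $\varepsilon n$;
\item every stabilizer $(\cR,\delta)$-code, over every alphabet, has $K=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c$ be at least $120$ times the width of $\Sigma_1$, and choose $L$ by Corollary~\ref{cor:rate}. Let $\cR$ be the disjoint union of $\nu$ copies of $\cR(\Sigma_1,L)$. This is the layout of the disjoint union of $\nu$ copies of $\Sigma_1$. An Ingleton solution of that system is trivial on each copy by Lemma~\ref{lem:system}. Theorem~\ref{thm:extract} therefore gives 2).

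By Lemma~\ref{lem:system} and Theorem~\ref{thm:construct}, one copy of the layout admits a code of rate at least $\varrho_{c-1}$, with $q=2$ if $\delta=2$. Its dimension is $2^k$ for some integer $k\ge1$, and neither $k$ nor $q$ depends on $\nu$. For large $\nu$, there are qubit codes of length $k\nu$, rate at least $1-(h/N)^2$, and distance linear in $\nu$~\cite{CS}. Encode such a code into the $\nu$ inner codes. The result is an $(\cR,\delta)$-code of rate at least $\varrho_c$. An erasure of $j$ qudits affects at most $jk$ outer qubits, so the distance is linear in $n$.
\end{proof}

We compare this with disjoint recovery sets. There the quantum Singleton bound on each block limits the rate to $1-2(\delta-1)/N$, and stabilizer MDS codes are optimal on each block over large fields. The redundancy in Theorem~\ref{thm:sep} is thus within a factor $2+O(\delta/r)$ of the best disjoint value.

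If only $r$ and $\delta$ are prescribed, a smaller gap can persist over a fixed alphabet. The following example combines~\eqref{eq:near} with known facts on five-qubit codes.

\begin{proposition}[Free recovery sets]
For qubit $(4,2)$-qLRCs with arbitrary overlaps, the maximum rate is $\frac15\log6>0.516$. For stabilizer codes it is $\frac12$.
\end{proposition}

\begin{proof}
Choose recovery sets $R_1,R_2,\dots$ covering $[n]$ so that each $B_j=R_j\setminus W_j$ is nonempty, where $W_j=\bigcup_{l<j}R_l$. Then $\log K=\sum_jS(B_j|W_j)$. If $|B_j|\le4$ and $i\in B_j$ has the largest entropy, \eqref{eq:near} gives
\begin{align*}
S(B_j|W_j)\le(|B_j|-2)S(i)\le|B_j|/2.
\end{align*}
If $|B_j|=5$, then $B_j=R_j$ and $S(B_j|W_j)\le\log K_j$, where $K_j$ is the rank of the marginal on $R_j$. The support of this marginal corrects one erasure~\cite[Lemma~9]{MS}, so $K_j\le6$ by Rains' bound for five-qubit codes of distance two~\cite{Rains}. For a stabilizer code, $K_j$ is a power of two and hence at most $4$. Summing proves both upper bounds. They are attained by tensor powers of the $((5,6,2))$ code~\cite{RHSS} and of the $[[4,2,2]]$ code.
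\end{proof}

\section{Undecidability of the Optimal Rate}

In this section we use a theorem of Slobodskoi~\cite{Slo}, in the form given in~\cite[Thm.~2.1]{BW}: \emph{there is a finitely presented group $G$ for which no algorithm decides whether a given word has trivial image in every finite quotient.} We encode words by labeled triangles, adapting the Dowling-type encoding of~\cite{KY}. The triangles are arranged along a strip to keep the width bounded.

\begin{lemma}[Encoding a word]\label{lem:word}
From a word $g$ in the generators of $G$ and their inverses, one can compute a system $\Sigma_g$ whose width is at most an absolute constant. If $g$ is trivial in every finite quotient of $G$, all solutions of $\Sigma_g$ are trivial. Otherwise $\Sigma_g$ has a regular solution.
\end{lemma}

\begin{proof}
Let $G'=G*\langle\kappa\rangle$ be the free product with an infinite cyclic group. Fix a finite presentation of $G'$ whose set $\Gamma$ of symbols contains $1$, $\kappa^{\pm1}$, and the generators of $G$ with their inverses. By adding symbols for prefixes of relators, arrange that every relation has the form $\alpha\beta=\gamma$ with $\alpha,\beta,\gamma\in\Gamma$. Include the relations $1\alpha=\alpha$ and $\alpha1=\alpha$. Pad the words $g_1=g$ and $g_2=\kappa g\kappa^{-1}$ with $1$ to a common length, say $g_i=\gamma_{i,1}\cdots\gamma_{i,\ell}$.

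Take keys $v_0,\dots,v_{\ell+1}$ and messages $y_0,\dots,y_{\ell+1}$, and impose $y_j\preceq v_j$. For $0<k-j\le2$ and each label $\alpha\in\Gamma\cup\{*_1,*_2\}$, add an \emph{edge} variable $e=e_{jk}^\alpha$ with $\src(e)=\{v_j,v_k\}$ and the constraints
\begin{align*}
(e,v_j),\quad(e,v_k),\quad\{e,v_j\}\to v_k,\quad\{e,v_k\}\to v_j.
\end{align*}
For $0\le j<\ell$, impose the \emph{triangle} constraint
\begin{align*}
\{e^\alpha_{j,j+1},\,e^\beta_{j+1,j+2}\}\to e^\gamma_{j,j+2}
\end{align*}
for every relation $\alpha\beta=\gamma$. Impose it also for $(\alpha,\beta,\gamma)=(*_i,\gamma_{i,j+1},*_i)$ and $(1,*_i,*_i)$, where $i=1,2$. Finally, impose $\{e^1_{01}\}\to e_{01}^{*_i}$ for $i=1,2$, and
\begin{align}
\{e^1_{\ell,\ell+1},\,e^{*_1}_{\ell,\ell+1},\,e^{*_2}_{\ell,\ell+1}\}\to v_{\ell+1}.\label{eq:final}
\end{align}
The width is bounded in terms of $|\Gamma|$ alone.

\emph{Trivial words.} Consider any solution. Fix an outcome of positive probability, and call its values the \emph{base values}. Let $\mathcal V_j$ be the support of $X_{v_j}$. For an edge $e=e^\alpha_{jk}$, consider the elements of $\mathcal V_j\times\mathcal V_k$ at which $X_e$ takes its base value. Every value of either coordinate occurs at least once, by the masking constraints, and at most once, by the decoding constraints. So these elements form the graph of a bijection $\pi^\alpha_{jk}:\mathcal V_k\to\mathcal V_j$.

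Since the keys are independent, every triple in $\mathcal V_j\times\mathcal V_{j+1}\times\mathcal V_{j+2}$ occurs. If the first two edges of a triangle take their base values, then so does the third. Each triangle therefore gives
\begin{align*}
\pi^\alpha_{j,j+1}\,\pi^\beta_{j+1,j+2}=\pi^\gamma_{j,j+2}.
\end{align*}
Identify all $\mathcal V_j$ with one set $\mathcal V$ through the maps $\pi^1_{j,j+1}$. For $\alpha\in\Gamma$, the relations $1\alpha=\alpha=\alpha1$ show that $\pi^\alpha_{jk}$ does not depend on $j,k$. These permutations thus define a homomorphism $\pi:G'\to\mathrm{Sym}(\mathcal V)$. The remaining constraints give $\pi^{*_i}_{01}=\mathrm{id}$ and
\begin{align*}
\pi^{*_i}_{j+1,j+2}=\pi^{*_i}_{j,j+2}=\pi^{*_i}_{j,j+1}\,\pi(\gamma_{i,j+1}).
\end{align*}
Hence $\pi^{*_i}_{\ell,\ell+1}=\pi(g_i)$.

Suppose that $g$ is trivial in every finite quotient. Then $\pi(g_1)=\pi(g_2)=\mathrm{id}$. The three edges in~\eqref{eq:final} take their base values at $(x,x)$ for every $x\in\mathcal V$, so~\eqref{eq:final} forces $|\mathcal V|=1$. All keys are constant, and by~\eqref{eq:compare} so are all messages. The solution is trivial.

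\emph{Nontrivial words.} Suppose that $g$ survives in a finite quotient $\bar G$. Let $\varphi$ be the regular representation on $V=\F_2[\bar G]$. The fixed space $V^g$ of $\varphi(g)$ has dimension at most $\frac12\dim V$, since every orbit of $g$ on $\bar G$ has at least two elements. Extend $\varphi$ to $G'$ by choosing $\varphi(\kappa)\in\mathrm{GL}(V)$ with $V^g\cap\varphi(\kappa)V^g=0$.

Let the sources be independent and uniform on $V$. For $e=e^\alpha_{jk}$, put
\begin{align*}
X_e=X_{v_j}+\varphi(\alpha)X_{v_k},
\end{align*}
where the label $*_i$ is read as $\gamma_{i,1}\cdots\gamma_{i,k-1}$. The edge constraints hold, and the edges $e^1_{01}$ and $e^{*_i}_{01}$ have the same value. In each triangle, the third edge equals the first plus $\varphi(\alpha)$ times the second. The edges in~\eqref{eq:final} determine $(1+\varphi(g_i))X_{v_{\ell+1}}$ for $i=1,2$. The kernels of these two maps are $V^g$ and $\varphi(\kappa)V^g$, so together they determine $X_{v_{\ell+1}}$. Filling in the comparisons by addition gives a regular solution.
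\end{proof}

\begin{theorem}[Undecidability with a rate gap]\label{thm:undec}
Let $c$ be a sufficiently large absolute constant, and fix $\delta\ge2$ and $r\ge c(\delta-1)$. No algorithm that is given an $(r,\delta)$-layout $\cR$ can distinguish between the following cases:
\begin{enumerate}
\item every $(\cR,\delta)$-code, over every alphabet, has $K=1$;
\item over some alphabet, there is an $(\cR,\delta)$-code of rate at least $\varrho_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c$ be at least $120$ times the width bound of Lemma~\ref{lem:word}. Given $g$, compute $\cR(\Sigma_g,L)$ with $L$ as in Corollary~\ref{cor:rate}. If $g$ is trivial in every finite quotient, case 1) holds by Theorem~\ref{thm:extract}. Otherwise case 2) holds by Theorem~\ref{thm:construct} and Corollary~\ref{cor:rate}. A distinguishing algorithm would contradict Slobodskoi's theorem.
\end{proof}

This limits the extension of dimension bounds to overlapping recovery sets. Consider any computable rational upper bound on the rate that depends on the layout and is valid for all alphabets. For $(r,\delta)$ as above, it must be at least $\varrho_c$ on some layout whose optimal rate is zero. For fixed $q$, on the other hand, the existence of a nontrivial code is decidable, since~\eqref{eq:KL} is a semialgebraic condition on $P$ and $\tau$. Hence no computable function of the layout bounds the smallest alphabet on which a nontrivial code exists.

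\begin{remark}
Neither Theorem~\ref{thm:sep} nor Theorem~\ref{thm:undec} has a classical counterpart. Suppose that a layout admits a classical code with local distances at least $\delta$ and at least two words. The nonconstant coordinates meet each recovery set in either no position or at least $\delta$ positions. The repetition code on these coordinates is then a nontrivial linear code for the same layout.
\end{remark}

\section{Conclusion}

We showed that overlapping local KL conditions can enforce classical decoding and masking constraints in an arbitrary quantum code. For prescribed recovery sets and $r\ge c(\delta-1)$, the stabilizer assumption can therefore reduce the optimal rate from $1-O(\delta/r)$ to zero. When the alphabet is unrestricted, no algorithm can tell these two rates apart for general codes. It remains to find the smallest locality at which these phenomena occur. It is also open whether they persist under the weaker requirement of~\cite{GG}, in which each recovery set protects only one designated qudit.

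\end{document}
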